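# Self-Calibration of Score-Based Generative Models with Isotropic Lévy Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampler of the Lévy-Itō Model multiplies the fractional score by $\alpha$, although exact marginals require the factor $2$. We prove that for isotropic $\alpha$-stable noise in high dimension this factor is immaterial. If the data have metric entropy $H$, every positive factor yields the data distribution, with total variation error $\tilde O(H/d)$ and a small residual noise. For arbitrary data, appending polylogarithmically many zero coordinates makes the error vanish. The guarantee is multiplicative, so even modes of nearly exponentially small weight receive almost their full weight. Brownian motion has no such property: with factor $c>1$, it generates a mode of weight $w$ with probability $w^{c-1+o(1)}$. Stable noise with independent components also remains biased in every dimension. The proof uses a comparison principle for the fractional Fokker-Planck equation and covers both stochastic and deterministic samplers.

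## 1 Introduction

Score-based generative models [9] reverse a Brownian noising process by the formula of Anderson [1]. Yoon, Park, Kim and Lim [13] asked whether a jump process can take its place. They proposed the Lévy-Itō Model (LIM), whose reverse SDE has drift $\alpha$ times a fractional score. A later version [14] replaced independent components by isotropic noise and added a correction term, which the sampler omits. Popov et al. [7] then found reverse SDEs with exact marginals, in which the corresponding coefficient is $2$. The inexact sampler nevertheless works, and stable noise is reported to cover minority classes better than Gaussian noise [14, 7, 8]. Recent theory treats convergence and tails [3], and questions whether heavy tails help at all [2]. This leaves two questions. Why does a sampler with the wrong coefficient generate the right distribution? Do jumps provably protect rare modes?

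We answer both with one theorem. With isotropic stable noise, a wrong drift coefficient, noise intensity or time input changes the size of the residual noise, but leaves the distribution underneath almost unchanged. We call this *self-calibration*. It fails for Brownian motion and for the independent components used in [13].

The closest earlier work concerns blind denoisers. Isotropic stable noise is Gaussian noise with a random variance, as exploited in [8], and in high dimension the variance can be inferred from the noisy sample [10]. Kadkhodaie, Pooladian, Chewi and Simoncelli [5] proved that a Brownian sampler with a blind denoiser tracks an implicit schedule on data of low intrinsic dimension. That idea is the starting point here. Girsanov's theorem, the usual tool for Brownian samplers, does not cover drift changes in pure-jump or deterministic samplers. Moreover, an additive error bound says nothing about modes rarer than the error. Our comparison argument addresses both difficulties. It borrows the Newtonian potential and zero padding from Poisson flow models [11, 12], and linearity in the data distribution from generator matching [4].

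## 2 Self-Calibration with Isotropic Lévy Processes

### 2.1 Background

**Isotropic $\alpha$-stable Lévy motion** Fix $1<\alpha<2$. Let $L_t$ be the Lévy process in $\mathbb R^d$ with $\mathbb E e^{i\langle k,L_t\rangle}=e^{-t|k|^\alpha}$, density $q_t$ and generator $\mathcal L=-(-\Delta)^{\alpha/2}$. It can be written $L_t=W_{A_t}$, where $W$ is a Brownian motion and $A$ is an independent $\alpha/2$-stable subordinator.

**Fractional score and reverse SDE** For a data distribution $\mu$, let $p_t=\mu*q_t$. The denoiser and the fractional score are

$$D_t(y)=\frac{\int x\,q_t(y-x)\,\mu(dx)}{p_t(y)},\qquad S_t(y)=\frac{(-\Delta)^{(\alpha-2)/2}\nabla p_t(y)}{p_t(y)}=\frac{D_t(y)-y}{\alpha t}. \tag{1}$$

The beta-scheduled forward process of LIM becomes $X+L_t$, with $X\sim\mu$, after a deterministic change of scale and time. In the reverse time $u=T-t$, consider

$$dY_u=c\,S_{T-u}(Y_u)\,du+dL_u. \tag{2}$$

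LIM uses $c=\alpha$. The value that preserves the marginals is $c=2$.

### 2.2 Self-Calibration of the Reverse SDE

We allow the drift coefficient, the noise intensity and the time given to the denoiser to be chosen separately:

$$dY_u=\frac{g(u)}{\alpha}\big(D_{\theta(u)}(Y_u)-Y_u\big)\,du+\eta(u)^{1/\alpha}dL_u,\qquad Y_0\sim p_T,\quad 0\le u\le U. \tag{3}$$

Here $g,\eta\ge0$ are continuous and $\theta>0$ is $C^1$. If $\mu$ is a point mass, then $Y_u\sim p_{v(u)}$, where

$$v'=\eta-gv,\qquad v(0)=T. \tag{4}$$

If $\theta=v$, this holds for every $\mu$, which recovers the exact samplers of [7]. Our main result is that $\theta=v$ is unnecessary. Define the logarithmic length $\Lambda$ of the schedule by

$$\lambda=g+\frac{\eta}{v}+\frac{|\theta'|}{\theta},\qquad \Lambda=1+\Big|\log\frac{T}{\theta(0)}\Big|+\int_0^U\lambda\,du. \tag{5}$$

**Theorem 2.1** (Self-calibration)**.** Suppose that $\theta\le Mv$ on $[0,U]$ for some $M\ge1$, and let $K\ge\Lambda+\log d$. Assume one of the following.

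- **(a)** The support of $\mu$ is covered by at most $e^H$ balls of radius $d^{-1}\min_u v(u)^{1/\alpha}$. Set $\varepsilon=(H+K)/d$.
- **(b)** The support of $\mu$ lies in an affine subspace of codimension $m$. Set $\varepsilon=\sqrt{K/m}$.

There is a constant $C=C(\alpha,M)$ for which the following hold, with $v=v(U)$.

**(i)** If $\xi_1:=C\Lambda K^3\varepsilon\le1$, then for every Borel set $B$,

$$\big|\mathbb P(Y_U\in B)-p_v(B)\big|\le\xi_1\,p_v(B)+e^{-K}. \tag{6}$$

**(ii)** Let $\xi_2:=C\Lambda\varepsilon\log^3(2+1/\varepsilon)$. There is a radial function $0\le\tilde q\le q_v$ with $\int\tilde q\ge1-\xi_2$ such that for every Borel set $B$,

$$\mathbb P(Y_U\in B)\ge(\mu*\tilde q)(B)-e^{-K}. \tag{7}$$

In particular, $\mathrm{TV}(\mathrm{Law}(Y_U),p_v)\le\xi_2+e^{-K}$.

See Appendix C for the proof. Part (i) is a two-sided relative bound. Part (ii) is one-sided, but allows $K$ to be nearly of order $d$. Neither part assumes that $\mu$ is smooth, and case (b) needs no moments.

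**The sampler of LIM** Equation (2) is the case $\theta=t$, $g=c/t$, $\eta=1$, for which

$$v=t^c\Big(T^{1-c}+\int_t^Ts^{-c}\,ds\Big)\ge\frac{t}{\max(1,c-1)}.$$

For every $c>0$, the residual level $v$ tends to zero polynomially as $t\to0$, and $\Lambda=O(1+\log(T/t))$. Suppose that $T$ and $1/t$ are polynomial in $d$. In case (a), the total variation error is $O((H+\log d)\log^4 d\,/\,d)$. In case (b), it tends to zero once $m\ge\log^4d$, whatever the distribution of the remaining coordinates.

**The probability ODE at a single noise level** Take $\eta=0$, $g=1$, a constant $\theta<T$ and $U=\log(T/\theta)$. Theorem 2.1 then shows that the autonomous ODE $\dot Y=(D_\theta(Y)-Y)/\alpha$ approximately carries $p_T$ to $p_\theta$. It uses the denoiser at only one time.

### 2.3 Rare Modes

**Corollary 2.2** (Mode coverage)**.** Fix $c,a>0$ and let $H\ge\log d$. Let $\mu$ consist of atoms of mass at least $e^{-H}$, with norms at most $d^a$ and mutual distances at least $2d^{-a}$. There are $T$ and $1/t$, polynomial in $d$, with the following property. If (2) is started from pure noise $q_T$ and stopped at $u=T-t$, then for every atom $x$,

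$$\mathbb P\big(|Y-x|<d^{-a}\big)\ge\Big(1-\frac{CH\log^4d}{d}\Big)\mu(\{x\}). \tag{8}$$

If $CH^4\log d\le d$, this probability is also at most $(1+CH^4\log d\,/\,d)\,\mu(\{x\})$. Here $C=C(\alpha,c,a)$.

## 3 Comparison with Other Noises

The formula $S_t=(D_t-y)/(\alpha t)$ and the SDE (2) also make sense for Brownian motion and for stable noise with independent components. The next two results are proved in Appendix D.

**Proposition 3.1** (Brownian motion distorts rare modes)**.** Let $\alpha=2$, $c>1$, $T\ge1$ and $\mu=(1-w)\delta_0+w\delta_{e_1}$. Start (2) from $q_T$ and stop at $u=T-t$. If $w\to0$ and $t\log(1/w)\to0$, then in every dimension

$$\mathbb P\big(\langle Y,e_1\rangle>1/2\big)=w^{\,c-1+o(1)}.$$

For example, with $c=3$ the Brownian model generates the rare mode with probability $w^{2+o(1)}$. The isotropic stable model generates it with probability at least $(1-o(1))w$ whenever $\log(1/w)=o(d/\log^4d)$.

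**Proposition 3.2** (Isotropy and the hypothesis on the data are needed)**.** Let $c>1$. Start (2) from $p_T$, and let $T\to\infty$ and $t\to0$.

1. Suppose the noise has independent components and $X=(X_1,0,\dots,0)$ with $X_1\sim\mathcal S\alpha\mathcal S(1)$. Then the first coordinate of the output converges in law to $(c-1)^{-1/\alpha}X_1$.
2. Suppose the noise is isotropic and $\mu=q_1$. Then the output converges in law to $(c-1)^{-1/\alpha}X$.

Thus the reverse SDE in Theorem 2.1 of [13] has a bias that does not decrease with $d$. The data in item 1 satisfy (b) with $m=d-1$. With isotropic noise and polynomial $T$ and $1/t$, the error on the same data is therefore $\tilde O(d^{-1/2})$.

## 4 Conclusion

On data of low entropy or large codimension, the approximate reverse SDE of LIM becomes asymptotically exact when the noise is isotropic. The same holds for every positive rescaling of the score, and rare modes keep their weight. This separates the standard isotropic Lévy model from the standard Brownian model.

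The results concern continuous-time samplers whose denoiser is exact apart from its scale and time input. They do not cover general network errors, discretization, or the nonlinear ReELS label of [13].

## Appendix

We begin with an outline. Put $\sigma(z)=\log(|z|^2/d)$. For a point mass at the origin, the sampler has density $q_v(z)=q_\theta(z)R(\sigma(z))$ for some function $R$. For general data we try

$$F(y)=p_\theta(y)\,R(\tau(y)),$$

where the *clock* $\tau(y)$ estimates $\sigma(y-x)$ without knowing the data point $x$. The factor $p_\theta$ cancels the denominator of the drift. The Fokker-Planck residual of $F$ is therefore linear in $\mu$ and can be estimated one data point at a time. It is small because $q_t$ is $|z|^{-d}$ times a function of $\sigma$ that varies on a scale independent of $d$. For a Gaussian, that scale is $d^{-1/2}$.

Appendix A proves the required bounds on $q_t$, Appendix B constructs clocks, and Appendix C carries out the comparison.

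Throughout, $\beta=\alpha/2$, $\kappa=(2-\alpha)/\alpha\in(0,1)$ and $b=\beta^{-1}\log2$. Unless stated otherwise, the constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha$ and $M$.

## A Isotropic α-Stable Distribution

We have $\sigma(L_1)\overset{d}{=}\log A_1+\zeta$, where $\zeta=\log(\chi_d^2/d)$ is independent of $A_1$. This variable satisfies $\mathbb Ee^\zeta=1$ and $\mathbb P(|\zeta|>x)\le2e^{-dx^2/C}$ for $0<x\le1$. Let $\pi$ and $f$ be the densities of $\log A_1$ and $\sigma(L_1)$. By scaling,

$$q_t(z)=c_d|z|^{-d}f\big(\sigma(z)-\beta^{-1}\log t\big),\qquad f(s)=\mathbb E\,\pi(s-\zeta). \tag{9}$$

Put $n(s)=1+e^{-s/\kappa}$. We use two classical facts: the asymptotics of one-sided stable densities [15, Section 2.5], and Kanter's representation [6]. There are constants $B_0,Q_0>0$ and a random variable $Q\ge Q_0$ such that, for all real $s$,

$$\pi(s)\asymp e^{-\beta\max(s,0)}\,n(s)^{1/2}e^{-B_0n(s)}, \tag{10}$$

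$$\mathbb P(\log A_1\le s)=\mathbb E\exp(-Qe^{-s/\kappa}). \tag{11}$$

**Lemma A.1.** For all $s$ and $j\le2$,

$$|\pi^{(j)}(s)|\le Cn(s)^j\pi(s)\le Ce^{-\beta s},\qquad -f'(s)\le f(s)/\kappa,\qquad -f'(s+b)\le Cf(s).$$

*Proof.* Let $\Xi=Qe^{-s/\kappa}$. Differentiating (11) gives

$$\pi=\kappa^{-1}\mathbb E[\Xi e^{-\Xi}],\qquad \pi'=\kappa^{-2}\mathbb E[\Xi(\Xi-1)e^{-\Xi}],\qquad |\pi^{(j)}|\le C\,\mathbb E[\Xi(1+\Xi)^je^{-\Xi}].$$

In the last expectation, the event $\Xi\le4B_0n$ contributes at most $Cn^j\pi$. Its complement contributes at most $Ce^{-B_0n}\pi(s+\kappa\log2)$, which is at most $C\pi(s)$ by (10). This and (10) give the first claim.

The formula for $\pi'$ shows that $-\pi'\le\pi/\kappa$ everywhere and that $\pi'>0$ near $-\infty$. With (10), it follows that $-\pi'(s+b)\le C\pi(s)$. Both inequalities pass to $f$ by (9). □

**Lemma A.2.** Fix a sufficiently large constant $C_0=C_0(\alpha)$. For $\ell\ge1$, define $s_0$ by $e^{-s_0/\kappa}=C_0\ell$. If $\ell^3/d$ is sufficiently small, then:

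1. For $s\ge s_0-5-\beta^{-1}\log M$ and $j\le2$, we have $|f^{(j)}(s)|\le C\ell^jf(s)$ and $e^{-C\ell}\le e^{\beta s}f(s)\le C$.
2. $\int_{-\infty}^{s_0}f\le e^{-20\ell}$.
3. $f(s)<e^{-\ell}f(s+b)$ for all $s\le s_0$.

*Proof.* (1) In this range $n\le C\ell$ and $e^{-C\ell}\le e^{\beta s}\pi(s)\le C$. On the event $|\zeta|\le1/\ell$, Lemma A.1 gives $\pi(s-\zeta)\asymp\pi(s)$ and $|\pi^{(j)}(s-\zeta)|\le C\ell^j\pi(s)$. By Hölder's inequality, the complementary event contributes to $|f^{(j)}(s)|$ at most

$$Ce^{-\beta s}\,\mathbb E\big[e^{\beta\zeta};|\zeta|>1/\ell\big]\le Ce^{-\beta s}e^{-d/(C\ell^2)}\le\pi(s).$$

Hence $f\asymp\pi$ and $|f^{(j)}|\le C\ell^j\pi$.

(2) By (11), the integral is at most $\exp(-Q_0e^{-1/\kappa}C_0\ell)+2e^{-d/C}$.

(3) For large $C_0$, (10) gives $2\pi(x)\le e^{-\ell}\pi(x+b)$ whenever $x\le s_0+1$. Thus

$$\psi(x)=\pi(x)-e^{-\ell}\pi(x+b)\mathbf 1_{x\le s_0+1}$$

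is at most $-\pi$ to the left of $s_0+1$, and is positive to its right. Consequently

$$\mathbb E\psi(s_0-\zeta)\le-e^{-C\ell}+Ce^{-d/C}<0.$$

The density $\omega$ of $\zeta$ is proportional to $\exp(\frac d2(x-e^x))$. For $s\le s_0$, the ratio $r(x)=\omega(s-x)/\omega(s_0-x)$ is therefore nonincreasing in $x$. Since $\psi$ changes sign only at $s_0+1$,

$$f(s)-e^{-\ell}f(s+b)\le\mathbb E\psi(s-\zeta)\le r(s_0+1)\,\mathbb E\psi(s_0-\zeta)<0.\qquad\square$$

Let $P_a=e^{a\Delta/2}$ be the heat semigroup. Subordination gives

$$\mathcal Lh=C_\alpha\int_0^\infty(P_ah-h)\,a^{-1-\beta}da. \tag{12}$$

**Lemma A.3.** Let $G=q_v+\varrho q_{v/2}$ with $\varrho\ge0$. Suppose that $h$ is smooth and $|h|+v^{1/\beta}|\Delta h|\le\xi G+N$, where $\xi\ge0$ is a number and $N\ge0$ is integrable. Then $v|\mathcal Lh|\le C(\xi G+N')$ for some $N'\ge0$ with $\|N'\|_1\le\|N\|_1$.

*Proof.* By scaling, take $v=1$. Let $t\in\{1/2,1\}$ and let $\nu_t$ be the density of $A_t$. By (10):

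- $\nu_t(x-a)\le C\nu_t(x)$ for $0\le a\le1$;
- $a^{-1-\beta}\le C\nu_t(a)$ for $a\ge1$;
- $\nu_{2t}\le C\nu_t$.

Integrating against Gaussian densities gives

$$P_aq_t\le Cq_t\quad(a\le1),\qquad \int_1^\infty P_aq_t\,a^{-1-\beta}da\le Cq_{2t}\le Cq_t.$$

In (12), use $P_ah-h=\frac12\int_0^aP_{a'}\Delta h\,da'$ for $a\le1$, and $|P_ah-h|\le P_a|h|+|h|$ for $a>1$. The displayed bounds control the terms containing $G$. For the terms containing $N$, use that $P_a$ preserves integrals. □

**Lemma A.4.** The radial function $\Gamma_t=q_t+|\nabla\cdot(zq_t)|+t^{1/\alpha}|\nabla q_t|+t^{2/\alpha}|\Delta q_t|$ satisfies $\int\Gamma_t^2/q_t\le Cd$. Moreover,

$$\int|z|\,q_t\le C\sqrt d\,t^{1/\alpha},\qquad |\nabla\log q_t|\le Cd\,t^{-1/\alpha}.$$

*Proof.* Take $t=1$ and write $L_1=\sqrt{A_1}Z$ with $Z$ standard Gaussian. The ratios $\nabla\cdot(zq_1)/q_1$, $\nabla q_1/q_1$ and $\Delta q_1/q_1$ are the conditional expectations, given $L_1$, of

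$$d-|Z|^2,\qquad -Z/\sqrt{A_1},\qquad (|Z|^2-d)/A_1.$$

All negative moments of $A_1$ are finite, and so is $\mathbb E\sqrt{A_1}$. This gives the two integral bounds.

Next, $|\nabla\log q_1(z)|=|z|\,\mathbb E[A_1^{-1}\mid L_1=z]$. The conditional law is tilted by $e^{-|z|^2/(2A_1)}$, so this expectation is largest at $z=0$. There it equals $\mathbb EA_1^{-d/2-1}/\mathbb EA_1^{-d/2}\le Cd^\kappa$, by the formula $\mathbb EA_1^{-p}=2^{-p}\Gamma(1+p/\beta)/\Gamma(1+p)$. This handles $|z|\le1$. For $|z|>1$, (9) and Lemma A.1 give $|z||\nabla\log q_1|=d-2f'/f\le d+2/\kappa$. □

## B Clocks

**Definition B.1** (Clock)**.** Let $\tau:\mathbb R^d\to[-\infty,\infty)$ be continuous, and smooth where it is finite, with

$$|\nabla\tau|^2+|\Delta\tau|\le6e^{-\tau}. \tag{13}$$

We call $\tau$ an *$(\epsilon,\delta)$-clock for $\mu$ above radius $r_0$* if each $x\in\operatorname{supp}\mu$ has a cone of *good* vectors $z$ with the following properties. The directions of the cone have uniform measure at least $1-\delta$. For good $z$ with $|z|\ge r_0$,

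$$|\tau-\sigma(z)|\le\epsilon,\quad |z\cdot\nabla\tau-2|\le\epsilon,\quad \big||z|^2\Delta\tau-2d\big|\le\epsilon d,\quad |z|^2|\nabla\tau|^2\le\epsilon d, \tag{14}$$

where $\tau$ and its derivatives are evaluated at $x+z$. For good $z$ with $|z|<r_0$, we have $e^{\tau(x+z)}\le4r_0^2/d$.

**Lemma B.1.** Let $K'\ge1+\log d$. In each of the following cases, $\mu$ has an $(\epsilon,e^{-K'})$-clock above radius $r_0$, provided the stated $\epsilon$ is sufficiently small.

- **(a)** The support is covered by at most $e^H$ balls of radius $r_0/d$, and $\epsilon=C(H+K')/d$.
- **(b)** The support lies in an affine subspace $V$ of codimension $m$, and $\epsilon=C\sqrt{K'/m}$.

*Proof.* (a) Let $\mathcal N$ be the set of centres, and define

$$\tau(y)=-\frac{2}{d-2}\log\sum_{x'\in\mathcal N}|y-x'|^{2-d}-\log d.$$

The sum is harmonic away from $\mathcal N$, so $\Delta\tau=\frac{d-2}{2}|\nabla\tau|^2$. We also have $de^\tau\le\operatorname{dist}(y,\mathcal N)^2$ and $|\nabla\tau|\le2/\operatorname{dist}(y,\mathcal N)$. These facts give (13) and the condition for $|z|<r_0$.

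Put $\epsilon_1=2(H+K'+1)/d$ and $\vartheta=z/|z|$. Call $z$ good if

$$|\langle\vartheta,x'-x\rangle|\le\sqrt{\epsilon_1}\,|x'-x|\qquad\text{for all }x'\in\mathcal N.$$

By the spherical cap bound, the other directions have measure at most $2e^{H-d\epsilon_1/2}\le e^{-K'}$.

Let $z$ be good with $|z|\ge r_0$. Put $w_{x'}=(x'-x)/|z|$ and $\rho_{x'}=|\vartheta-w_{x'}|^2$. Then

$$\rho_{x'}\ge1+\tfrac12|w_{x'}|^2-2\epsilon_1.$$

Some centre has $|w_{x'}|\le1/d$. Therefore $\Sigma=\sum\rho_{x'}^{-(d-2)/2}$ lies between $e^{-1}$ and $e^H(1-2\epsilon_1)^{-d/2}$. Since $\tau-\sigma=-\frac2{d-2}\log\Sigma$, we obtain $|\tau-\sigma|\le C\epsilon_1$.

Furthermore,

$$\frac{|z|}{2}\nabla\tau=\sum_{x'}\frac{\rho_{x'}^{-(d-2)/2}}{\Sigma}\cdot\frac{\vartheta-w_{x'}}{\rho_{x'}}.$$

This is an average of vectors of length at most $1+C\epsilon_1$. The centres with $|w_{x'}|^2>20\epsilon_1$ have total weight at most $e^{1+H}(1+8\epsilon_1)^{-(d-2)/2}\le1/d$. For every other centre, the component of the vector along $\vartheta$ is $1+O(\epsilon_1)$. Hence

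$$z\cdot\nabla\tau=2+O(\epsilon_1),\qquad |z|^2|\nabla\tau|^2=4+O(\epsilon_1).$$

The identity for $\Delta\tau$ now gives the rest of (14).

(b) Let $\tau(y)=\log(\operatorname{dist}(y,V)^2/m)$. For $x\in V$,

$$z\cdot\nabla\tau=2,\qquad |\nabla\tau|^2=\frac4me^{-\tau},\qquad \Delta\tau=\frac{2(m-2)}me^{-\tau}.$$

The quantity $e^{\tau-\sigma}$ depends only on the direction of $z$. For a uniform direction, it is a ratio of two variables with laws $\chi_m^2/m$ and $\chi_d^2/d$. It therefore equals $1+O(\sqrt{K'/m})$ outside a set of measure $e^{-K'}$. All the conditions follow. □

## C Fractional Fokker-Planck Equation

### C.1 Superposition and Comparison

In this paragraph, constants may depend on all parameters. We have $q_\theta\asymp(1+|z|)^{-d-\alpha}$, and each derivative of $q_\theta$ is bounded by a multiple of $q_\theta$. Thus $D_\theta$ is smooth. Splitting (1) at $|y-x|=1+|y|$ shows that it has linear growth, so (3) has a unique global solution. If $\mu$ has compact support, then $D_\theta$ and all its derivatives are bounded.

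It suffices to treat compactly supported $\mu$. Indeed, condition $\mu$ on increasing balls. The drifts converge locally uniformly and the initial laws converge in total variation, so the solutions converge in law. The function $\tilde q$ constructed below is the same for all these measures. Thus (6) and (7) pass to the limit, first for continuous test functions with values in $[0,1]$ and then for Borel sets.

Let $\mathcal G_u$ be the generator of (3). The Fokker-Planck operator for a point mass at the origin is

$$\mathcal Ah=\partial_uh-\frac g\alpha\nabla\cdot(zh)-\eta\mathcal Lh.$$

We have $\nabla\cdot(zq_t)=-\alpha t\,\partial_tq_t$ and $\mathcal Lq_t=\partial_tq_t$. By (4), (9) and Lemma A.1,

$$\mathcal Aq_v=0,\qquad \mathcal Aq_{v/2}=-\frac\eta2\,\partial_tq_t\big|_{t=v/2}\ge-C\lambda q_v. \tag{15}$$

**Lemma C.1.** Let $\mu$ have compact support. Let $\Phi(u,y)$ be $C^1$ in $u$ and smooth in $y$, with $\Phi,\partial_u\Phi,\nabla\Phi,\Delta\Phi$ bounded. Put $F=p_\theta\Phi$ and $h_x(u,z)=q_\theta(z)\Phi(u,x+z)$. Then

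$$\mathcal R:=\partial_uF-\mathcal G_u^*F=\int(\mathcal Ah_x)(u,y-x)\,\mu(dx). \tag{16}$$

For every Borel set $B$,

$$\int_BF_+(U)-\mathbb P(Y_U\in B)\le\|(F_+(0)-p_T)_+\|_1+\int_0^U\!\!\int_{F>0}\mathcal R_+, \tag{17}$$

$$\mathbb P(Y_U\in B)-\int_BF(U)\le\|(p_T-F(0))_+\|_1+\int_0^U\!\!\int\mathcal R_-. \tag{18}$$

*Proof.* By (1),

$$F=\int h_x(y-x)\,\mu(dx),\qquad (y-D_\theta)F=\int(y-x)\,h_x(y-x)\,\mu(dx).$$

This gives (16).

Take $\varphi_U\in C_b^\infty$ with values in $[0,1]$, and let $\varphi(u,y)=\mathbb E[\varphi_U(Y_U)\mid Y_u=y]$. The noise is additive and the drift has bounded derivatives. Hence $\varphi$ has bounded spatial derivatives and solves $\partial_u\varphi+\mathcal G_u\varphi=0$. The functions $F,\partial_uF,\nabla F,\Delta F$ decay at least like $|y|^{-d-\alpha}$. Since $\alpha>1$, integration by parts is justified and gives $\frac d{du}\int F\varphi=\int\mathcal R\varphi$.

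For the positive part, note that $P_aF_+-F_+\ge\mathbf 1_{F>0}(P_aF-F)$. By (12) and the symmetry of $P_a$,

$$\int F_+\mathcal L\varphi\ge\int_{F>0}\varphi\,\mathcal LF.$$

The first-order terms obey the chain rule, so $\frac d{du}\int F_+\varphi\le\int_{F>0}\mathcal R\varphi$.

Integrate both relations in $u$, and use $\mathbb E\varphi_U(Y_U)=\int p_T\,\varphi(0)$ and $0\le\varphi\le1$. Approximating $\mathbf 1_B$ by such functions $\varphi_U$ gives (17) and (18). □

### C.2 Replacing the Radius by a Clock

Let $1\le\ell\le K$, and let $\tau$ be an $(\epsilon,\delta)$-clock above radius $r_0=\min_uv^{1/\alpha}$. Assume that $\epsilon\ge1/d$ and that $\epsilon\ell^3$ is sufficiently small. Then Lemma A.2 applies. Write

$$s=\sigma(z)-\beta^{-1}\log v,\qquad \hat s=\tau(x+z)-\beta^{-1}\log v.$$

Let $\chi=\chi(s)\in[0,1]$ be a translate of a fixed smooth cutoff, equal to $0$ for $s\le s_0-3$ and to $1$ for $s\ge s_0-2$. For a function $h(u,z)$, define the pointwise quantity

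$$[h]=|h|+\lambda^{-1}|\partial_uh|+|\nabla\cdot(zh)|+v^{1/\beta}|\Delta h|,$$

with the convention $0/0=0$.

Take $\varrho\in[0,1]$ and a $C^1$ function $0\le\gamma(u)\le2$ with $|\gamma'|\le\lambda$. Set

$$h=\gamma q_v-\varrho q_{v/2},\qquad G=q_v+\varrho q_{v/2}.$$

By Lemma A.3, a bound on $[\,\cdot\,]$ controls $\mathcal A$:

$$[E]\le\xi G+N\quad\Longrightarrow\quad|\mathcal AE|\le C\lambda(\xi G+N'),\quad\|N'\|_1\le\|N\|_1. \tag{19}$$

Define $R$ and $h_x$ by

$$\chi h=q_\theta(z)\,R(u,\sigma(z)),\qquad h_x=q_\theta(z)\,R(u,\tau(x+z)). \tag{20}$$

**Lemma C.2.** The function $\Phi=R(u,\tau(y))$ satisfies the assumptions of Lemma C.1. For each $x\in\operatorname{supp}\mu$:

1. At every good $z$, we have $[h_x-\chi h]\le C\epsilon\ell^3G$.
2. The function $[h_x]+[\chi h]$ is bounded by a radial function with integral at most $e^{CK}$.

*Proof.* Let $\phi(s)=f(s+\beta^{-1}\log(v/\theta))$, and let primes on $R$ denote derivatives in $\sigma$. By (9),

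$$R=\chi\,\frac{\gamma f(s)-\varrho f(s+b)}{\phi(s)},\qquad \bar R:=\frac{G}{q_\theta}=\frac{f(s)+\varrho f(s+b)}{\phi(s)}.$$

We have $\theta\le Mv$, $|v'|/v\le\lambda$ and $v/\theta\le e^\Lambda$. For $s\ge s_0-5$, Lemma A.2(1) therefore gives

$$|R^{(j)}|\le C\ell^j\bar R\ \ (j\le2),\qquad |\partial_uR^{(j)}|\le C\lambda\ell^{j+1}\bar R\ \ (j\le1),\qquad |\bar R'|\le C\ell\bar R,\qquad \bar R\le e^{CK}. \tag{21}$$

Where $R(u,\tau)$ is not locally zero, we have $\hat s\ge s_0-3$, and (13) gives

$$|\nabla\tau|^2+|\Delta\tau|\le C\ell\,v^{-1/\beta}.$$

The same holds with $\sigma$ in place of $\tau$. This proves the assertion about $\Phi$.

The product rule then bounds $[h_x]+[\chi h]$ by $e^{CK}(\Gamma_\theta+\theta^{-1/\alpha}|z|q_\theta)$. Item 2 follows from Lemma A.4 and $d\le e^K$.

For item 1, let $z$ be good. Write $h_x-\chi h=q_\theta J$, where $J=R(u,\tau)-R(u,\sigma)$. If $|z|<r_0$, then $s,\hat s\le\log(4/d)<s_0-4$, so $J$ vanishes nearby. It also vanishes nearby if $|z|\ge r_0$ and $s<s_0-4$.

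In the remaining case, $\bar R$ changes by at most a constant factor between $\sigma$ and $\tau$, because $\epsilon\ell\le1$. By the chain rule,

$$z\cdot\nabla J=R'(\tau)\,z\cdot\nabla\tau-2R'(\sigma),$$

$$|z|^2\Delta J=R'(\tau)|z|^2\Delta\tau-2(d-2)R'(\sigma)+R''(\tau)|z|^2|\nabla\tau|^2-4R''(\sigma).$$

By (14), (21) and $\epsilon\ge1/d$,

$$|J|\le C\epsilon\ell\bar R,\qquad \lambda^{-1}|\partial_uJ|+|z\cdot\nabla J|+\frac{|z|^2}{d}|\Delta J|\le C\epsilon\ell^2\bar R.$$

Differentiating (9) gives

$$\frac{\nabla q_\theta}{q_\theta}=\Big(\frac{2\phi'}{\phi}-d\Big)\frac z{|z|^2},\qquad \frac{\nabla\cdot(zq_\theta)}{q_\theta}=\frac{2\phi'}\phi,\qquad \frac{|z|^2\Delta q_\theta}{q_\theta}=2d-(2d+4)\frac{\phi'}\phi+4\frac{\phi''}\phi.$$

The last expression is $O(d\ell)$: it has no term of order $d^2$. We also have $|\partial_uq_\theta|\le C\lambda\ell q_\theta$. Since $\nabla q_\theta$ is parallel to $z$, the product rule gives

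$$[q_\theta J]\le C\epsilon\ell^2\Big(1+\frac{d\,v^{1/\beta}}{|z|^2}\Big)G.$$

Finally, $d\,v^{1/\beta}/|z|^2=e^{-s}\le C\ell^\kappa\le C\ell$. □

### C.3 Proof of Theorem 2.1

Call a function $N\ge0$ *negligible* if $\|N\|_1\le Ce^{-3K}$, uniformly in $u$ and $x$. Below, $N$ denotes such a function and may change from line to line.

Choose $\delta=e^{-C_1K}$, where $C_1$ exceeds the constant in Lemma C.2(2) by $3$. A radial function with integral at most the bound in that item is then negligible on the complement of the good cone.

Lemma B.1 supplies a clock with this $\delta$ and with precision $\epsilon=C\varepsilon\ge1/d$. We take $\ell=K$ in part (i), and $\ell=\log(1/\epsilon)\le\log d$ in part (ii). By enlarging the constant in the theorem, we may assume that $\Lambda\epsilon\ell^3$ is as small as we wish. In part (ii), the remaining case $\xi_2\ge1$ is trivial with $\tilde q=0$. In particular, $d$ is large.

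Let $\xi=C_2\epsilon\ell^3$ for a sufficiently large constant $C_2$, and put

$$\gamma_\pm(u)=1\pm\xi\Big(1+\int_0^u\lambda\Big).$$

Both are admissible choices of $\gamma$. Lemma C.2 gives

$$[h_x-\chi h]\le C\epsilon\ell^3G+N. \tag{22}$$

**Part (i)** Take $\varrho=0$ and $\gamma=\gamma_\pm$. The product rule gives

$$[(1-\chi)h]\le C\ell\,\Gamma_v\mathbf 1_{s\le s_0}.$$

By the Cauchy-Schwarz inequality, Lemma A.2(2) and Lemma A.4, the integral of the right side is at most $CK\sqrt d\,e^{-10K}$. It is therefore negligible, and (22) holds with $\gamma_\pm q_v$ in place of $\chi h$.

By (15), $\mathcal A(\gamma_\pm q_v)=\pm\xi\lambda q_v$. For large $C_2$, (19) and (22) yield

$$\pm\mathcal Ah_x\ge-\lambda N,\qquad \pm\big(h_x(0)-q_T\big)\ge-N,\qquad |h_x(U)-q_{v(U)}|\le2\xi\Lambda\,q_{v(U)}+N.$$

Average over $x\sim\mu$. Apply (18) with $\gamma_+$ and (17) with $\gamma_-$. The total additive error is at most $C\Lambda e^{-3K}\le e^{-K}$, which proves (6).

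**Part (ii)** Now the mass removed by the cutoff need not be negligible. Instead, we make the subsolution negative where it is cut off.

Take $\varrho=\epsilon=e^{-\ell}$ and $\gamma=\gamma_-$. By Lemma A.2(3), $h<0$ on $\{s\le s_0\}$. In particular $(1-\chi)h\le0$.

Suppose that $F(u,x+z)>0$ and that $z$ is good. Then $R(u,\tau(x+z))>0$, so

$$\hat s>s_0,\qquad \varrho f(\hat s+b)<f(\hat s).$$

This forces $|z|\ge r_0$, and hence $|s-\hat s|\le\epsilon$. It follows that $\chi=1$ near $(u,z)$. By Lemma A.2(1), it also follows that $G(z)\le Cq_v(z)$.

The nonpositive function $(1-\chi)h$ vanishes near $z$, so (12) gives $\mathcal L((1-\chi)h)(z)\le0$. By (15),

$$\mathcal A(\chi h)=\mathcal Ah+\eta\mathcal L((1-\chi)h)\le(-\xi+C\varrho)\lambda q_v$$

at this point. Combining this with (19) and (22), and taking $C_2$ large, we get

$$\mathcal Ah_x\le(-\xi+C\epsilon\ell^3)\lambda q_v+\lambda N\le\lambda N.$$

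Outside the good cone we use

$$|\mathcal Ah_x|\le|\mathcal A(\chi h)|+C\lambda G+\lambda N.$$

The first two terms are radial. By Lemma C.2(2) and (19), their restrictions to the complement of the good cone are $\lambda$ times negligible functions. Thus (16) gives

$$\int_{F>0}\mathcal R_+\le C\lambda e^{-3K}.$$

The sign of $h_x(y-x)$ does not depend on $x$, so $F_+=\int(h_x)_+(y-x)\,\mu(dx)$. At $u=0$, at good points where $h_x>0$,

$$h_x\le(1-\xi+C\epsilon\ell^3)q_T\le q_T.$$

Hence $(F_+(0)-p_T)_+$ is negligible.

At $u=U$, define $\tilde q=(h-\xi G)_+$. This function is radial, satisfies $\tilde q\le q_v$, and has

$$\int\tilde q\ge\gamma_-(U)-\varrho-2\xi\ge1-4\xi\Lambda.$$

Since $\chi h\ge h$, (22) gives $(h_x)_+\ge\tilde q-N$. Inequality (17) now proves (7). The total variation bound follows from $\|p_v-\mu*\tilde q\|_1\le\xi_2$. □

### C.4 Proof of Corollary 2.2

Here constants may also depend on $c$ and $a$. By Lemma A.4,

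$$|\log(q_T/p_T)|\le Cd^{1+a}T^{-1/\alpha}.$$

Choose a polynomial $T$ that makes this at most $1/d$. Starting from $q_T$ instead of $p_T$ then changes every output probability by a factor in $[e^{-1/d},e^{1/d}]$.

Next choose $t$ polynomially small, so that $\mathbb P(|L_v|\ge d^{-a})\le Cd^{a+1/2}v^{1/\alpha}\le1/d$. Then $\Lambda\le C\log d$. There are at most $e^H$ atoms, so case (a) applies with $K=CH$.

For the ball $B$ of radius $d^{-a}$ about an atom $x$,

$$(\mu*\tilde q)(B)\ge(1-\xi_2-1/d)\,\mu(\{x\}),\qquad e^{-K}\le\mu(\{x\})/d.$$

This gives (8).

Seen from any other atom, $B$ lies in a cone of half-angle $30^\circ$. The spherical cap bound therefore gives $p_v(B)\le\mu(\{x\})+e^{-3d/8}$. The upper bound follows from (6). □

## D Other Noises

### D.1 Proof of Proposition 3.1

The first coordinate evolves by itself. After doubling time, we may assume that the noise is standard Brownian motion. We index the sampler by the remaining time $s$, and let constants depend on $c$.

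Put $\ell=\log((1-w)/w)$ and $m(s)=\frac12+s\ell$. Then $D_s(y)=(1+e^{(m(s)-y)/s})^{-1}$, and

$$Y_s=Z_s+\int_s^T\frac c{2r}\Big(\frac sr\Big)^{c/2}D_r(Y_r)\,dr. \tag{23}$$

The kernel in this integral has total mass at most one. The process $s^{-c/2}Z_s$ is a centred Gaussian martingale as $s$ decreases, and

$$\operatorname{Var}Z_s=\frac{s}{c-1}\Big(1+(c-2)(s/T)^{c-1}\Big).$$

**Upper bound** Fix a small $\delta>0$. While $Y_r\le(1-\delta)m(r)$, we have $D_r\le e^{-\delta\ell}\le\delta/2$ for large $\ell$. Also $(1-\delta)m(t)<1/2$ eventually. By (23), the event $Y_t>1/2$ therefore requires $Z_s\ge(1-2\delta)m(s)$ for some $s$.

Split $(0,T]$ into blocks $[s_j,(1+\delta)s_j]$. By the Gaussian maximal inequality, the probability of such a crossing in block $j$ is at most

$$\exp\Big(-(1-C\delta)\frac{m(s_j)^2}{2\operatorname{Var}Z_{s_j}}\Big).$$

With $x=2s\ell$, we have $m(s)^2/(2s)=\ell(1+x)^2/(4x)$. This is at least $\ell$, and it grows geometrically along the blocks in both directions away from $x=1$.

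For $s_j$ below a small constant depending on $\delta$, the variance is at most $(1+\delta)s_j/(c-1)$. These blocks contribute at most $C_\delta e^{-(1-C\delta)(c-1)\ell}$. The others contribute at most $C_\delta e^{-\ell^2/C_\delta}$. Letting $\delta\to0$ gives the upper bound.

**Lower bound** Let $s_*=1/(2\ell)$. Since $Y\ge Z$,

$$\mathbb P(Y_{s_*}\ge1+\delta)\ge w^{(c-1)(1+\delta)^2+o(1)}.$$

Restart (23) on this event, and put

$$2\delta'=\min_{0\le x\le1}\big\{(1-x)/2+\delta x^{c/2}\big\}>0.$$

As long as $Y_r\ge m(r)+\delta'$, we have $1-D_r\le e^{-2\delta'\ell}$. Hence, with $x=s/s_*$,

$$Y_s\ge1+\delta x^{c/2}-e^{-2\delta'\ell}+Z'_s\ge m(s)+2\delta'-e^{-2\delta'\ell}+Z'_s.$$

Here $Z'$ is the noise accumulated after $s_*$. By scaling, it has the law of $\sqrt{s_*}$ times a fixed, almost surely bounded process. With conditional probability $1-o(1)$, the sampler therefore stays above $m(s)+\delta'>1/2$. Letting $\delta\to0$ completes the proof. □

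### D.2 Proof of Proposition 3.2

In item 1 the first coordinate evolves by itself, so both items reduce to data with the law of $L_1$. Then $p_t=q_{1+t}$ and $S_t(y)=-y/(\alpha(1+t))$.

The SDE (2) is now linear. Its law at remaining time $t$ is $q_{V(t)}$, where

$$-V'=1-\frac{cV}{1+t},\qquad V(T)=1+T.$$

Solving this equation gives

$$V(t)=\frac{1+t}{c-1}+\frac{c-2}{c-1}\,(1+T)^{1-c}(1+t)^c,$$

which tends to $1/(c-1)$ as $T\to\infty$ and $t\to0$. □
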